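# An Optimal Loss Bound for On-Line Mixture Estimation in Nearly Quadratic Time per Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning the proportions of a mixture of $N$ known densities over $T$ trials. Helmbold, Schapire, Singer and Warmuth showed that the exponentiated gradient update loses at most $\sqrt{2T\ln N}/(2r)$ more than the best fixed mixture, where $r$ is a lower bound on the normalized densities. Their argument allows the sample to change in every trial. In this generality we give a deterministic update whose extra loss is $O(N\ln(2+T/N))$, with no lower bound on the densities. The order $N\ln T$ cannot be improved. The update uses one gradient per trial and an amortized $O(N^2\ln(N+T))$ further operations. The earlier algorithms known to us with a loss bound of this order need time at least proportional to $T$ in each trial.

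## 1. Introduction

Suppose that observations are to be modeled by a mixture of $N$ known distributions, so that only the vector of mixture proportions has to be learned. Helmbold, Schapire, Singer and Warmuth [10] analyzed iterative methods for this problem as on-line learners. In each trial the learner proposes a proportion vector and is charged the negative log-likelihood of the sample. Their main theorem bounds the total extra loss of the exponentiated gradient update $\mathrm{EG}_\eta$, relative to any fixed vector, by

$$\frac{\sqrt{2T\ln N}}{2r}. \tag{1}$$

Here $r$ is a lower bound on the ratio of the smallest to the largest density at any observation. For the case $r=0$ they obtained the bound $2(2N^2\ln N)^{1/4}T^{3/4}$ for a smoothed update. Both proofs treat each trial separately, so both bounds hold when the sample changes arbitrarily between trials. With one observation per trial this is the on-line portfolio selection problem [11]. The closing section of [10] points to a trade-off: Cover's algorithm [6] has a better loss bound but is far more expensive to run.

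If the sample never changes, the EM update is known to have total extra loss at most $\ln N$ for every $r$ [7], [12] (see also [2], [25]). For changing samples the trade-off has persisted. The best possible extra loss is asymptotically $\frac{N-1}{2}\ln T$ [22], and Cover's algorithm attains this order. Kalai and Vempala [15] implemented it in time polynomial in $N$ and $T$, of high degree.

Cheaper algorithms have had larger bounds. With $O(N)$ time per trial, Soft-Bayes achieves $O(\sqrt{NT\ln N})$ [23], and the bound for smoothed $\mathrm{EG}_\eta$ has been lowered to about $N^{1/3}T^{2/3}$ [24]. The on-line Newton step [1], [9] achieves a bound of order $(N/r)\ln T$. Luo, Wei and Zheng [20] removed $r$ at the price of a second factor of $N$ and further logarithms. Zimmert, Agarwal and Kale [26] then obtained $O(N^2\ln^2T)$, and Mhammedi and Rakhlin [21] a similar bound, with about $N^3$ operations per trial.

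The closest result to ours is that of Jézéquel, Ostrovskii and Gaillard [13]. Their volumetric barrier algorithm has extra loss $O(N\ln(N+T))$ and uses about $N^2(N+T)$ operations per trial. Van Erven, van der Hoeven, Kotłowski and Koolen [8] drew attention to the lack of an algorithm that is both fast and optimal. We know of no earlier algorithm with extra loss $O(N\ln T)$ whose time per trial is polynomial in $N$ and $\ln T$.

We give a deterministic algorithm with extra loss $O(N\ln(2+T/N))$. Besides evaluating one gradient, it uses an amortized $O(N^2\ln(N+T))$ operations per trial. This replaces the factor $N+T$ in the running time of [13] by its logarithm. It also improves the loss bound of [26] by a factor of order $N\ln T$.

The update is derived in the framework of Kivinen and Warmuth [17]. Like the on-line Newton step, it replaces each past loss by a quadratic. Such a quadratic is reliable only near the point where it was formed, which we call its anchor. Our algorithm moves the anchor when the current vector drifts away from it. The main observation is that, with a learning rate well above one, each such move *lowers* the loss bound by a constant. This gain pays for the curvature lost in the move, and it also limits the number of moves that must be computed.

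Several ingredients are borrowed. The quadratic models and the determinant argument come from [9]. Our fictitious initial observations act as the logarithmic barrier discussed in [8]. Restarting when the extra loss has become negative is an idea of [20], also used in [26]. Delayed rank-one updates go back to Karmarkar [16], and re-linearizing only those terms that have drifted is familiar in incremental least squares [14]. A correction aimed at the largest deviations appears in the interior point method of Cohen, Lee and Song [3].

The result has three limitations. It improves the theorem of [10] in its on-line form, and on an unchanging sample the known bound for EM remains smaller. (Corollary 1 obtains that bound, ours and (1) simultaneously.) The overhead per trial is larger than that of $\mathrm{EG}_\eta$. Finally, our constants were chosen to keep the proofs short and are much too large for practical use.

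## 2. Definitions and Problem Statement

A *probability vector* is a vector in $\mathbb R^N$ with non-negative components that sum to one. We assume $N\ge2$. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values.

**Input:** Non-negative $P\times N$ matrices $X_1,\dots,X_T$ with no zero rows, presented one per trial. The rows of $X_t$ are $\mathbf x_{t,1},\dots,\mathbf x_{t,P}$.

**Goal:** Before seeing $X_t$, choose a probability vector $\mathbf w_t$ so as to keep the total loss $-\sum_t\mathrm{LogLike}_t(\mathbf w_t)$ small, where

$$\mathrm{LogLike}_t(\mathbf w)=\frac1P\sum_{p=1}^P\ln(\mathbf x_{t,p}\cdot\mathbf w).$$

The matrix $X_t$ may be chosen by an adversary who knows $\mathbf w_t$. The case $X_1=\dots=X_T$ is the one stated in [10], and $P=1$ is portfolio selection. The *extra loss* over a probability vector $\mathbf u$ is $\sum_t(\mathrm{LogLike}_t(\mathbf u)-\mathrm{LogLike}_t(\mathbf w_t))$.

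Our vectors $\mathbf w_t$ will have positive components. Like $\mathrm{EG}_\eta$, the algorithm sees $X_t$ only through the gradient

$$\mathbf g_t=\frac1P\sum_{p=1}^P\frac{\mathbf x_{t,p}}{\mathbf x_{t,p}\cdot\mathbf w_t}.$$

We use three properties of this vector, the last of which is Jensen's inequality (compare [5]):

$$\mathbf g_t\ge0,\qquad \mathbf g_t\cdot\mathbf w_t=1,\qquad \mathrm{LogLike}_t(\mathbf u)-\mathrm{LogLike}_t(\mathbf w_t)\le\ln(\mathbf g_t\cdot\mathbf u). \tag{2}$$

Running times count exact operations on real numbers, including square roots, logarithms and integer parts. They exclude the $O(PN)$ operations needed to compute $\mathbf g_t$.

Throughout, we fix

$$\eta=40,\qquad \lambda=2^{34},\qquad B(m)=N\left(1+\ln\Big(1+\frac m{\lambda N}\Big)\right),\qquad R(m)=600\lambda B(m).$$

## 3. The Update

The algorithm keeps a current vector $\mathbf w$ and a list of *records*. Record $j$ consists of a non-negative vector $\mathbf b_j$, an *anchor* $\sigma_j>0$ and a real *tally* $f_j$. It stands for the loss $-\ln(\mathbf b_j\cdot\mathbf w)$, approximated near $\mathbf b_j\cdot\mathbf w=\sigma_j$. We associate with it the quantities

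$$\mathbf a_j=\frac{\mathbf b_j}{\sigma_j},\qquad z_j=\mathbf a_j\cdot\mathbf w-1,\qquad \rho_j=z_j-\frac{f_j}{2\eta},\qquad h_j=\mathrm{sign}(\rho_j)\max\{0,|\rho_j|-\tfrac14\}.$$

We call $z_j$ the *drift* and $h_j$ the *excess* of the record. The vectors $\mathbf z$, $\boldsymbol\rho$ and $\mathbf h$ have one component per record.

The records define the distance function

$$d_M(\mathbf w\|\mathbf w_t)=\tfrac12(\mathbf w-\mathbf w_t)^\top M(\mathbf w-\mathbf w_t),\qquad M=\sum_j\mathbf a_j\mathbf a_j^\top .$$

As in [10], [17], the new vector maximizes a linear term minus the distance to the old vector. We include in the linear term a correction that opposes each excess:

$$F(\mathbf w)=\mathbf c_t\cdot(\mathbf w-\mathbf w_t)-d_M(\mathbf w\|\mathbf w_t),\qquad \mathbf c_t=\eta\,\mathbf g_t-\sum_jh_j\mathbf a_j. \tag{3}$$

Introducing a Lagrange multiplier $\gamma$ for the constraint $\mathbf 1\cdot\mathbf w=1$ gives

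$$\mathbf w_{t+1}=\mathbf w_t+M^{-1}(\mathbf c_t-\gamma\mathbf 1),\qquad \gamma=\frac{\mathbf 1^\top M^{-1}\mathbf c_t}{\mathbf 1^\top M^{-1}\mathbf 1}. \tag{4}$$

No projection is needed, since we will show that the components stay positive.

The tally of a record accumulates its excesses. When it reaches one in absolute value, the record is *re-anchored*. To do this, let $z'$ be the smaller root of

$$(1+z')(\eta-z')=(1+z_j)(\eta-z_j-f_j), \tag{5}$$

multiply $\sigma_j$ by $(1+z_j)/(1+z')$, and set $f_j=0$. The drift of the record becomes $z'$.

The complete algorithm, which we call RN (re-anchored Newton), runs in phases. A phase starts with $\mathbf w=\mathbf 1/N$, a counter $S=0$, and $\lambda N$ *initial records*. These are $\lambda$ records for each of the $N$ coordinate unit vectors, all with anchor $1/N$ and tally $0$. In trial $t$ the algorithm outputs its current vector $\mathbf w_t$, receives $\mathbf g_t$, and performs four steps.

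1. Add a record with vector $\mathbf g_t$, anchor $1$ and tally $0$.
2. Compute the excesses $\mathbf h$ at $\mathbf w_t$. Using these values, move to the vector (4), add $h_j$ to each $f_j$, and add $\|\mathbf h\|_1$ to $S$.
3. Re-anchor, one at a time, the records with $|f_j|\ge1$, using their drifts at the new vector.
4. Let $m$ be the number of trials so far in this phase. If $S+\|\mathbf z\|^2\ge R(m)$, discard all records and start a new phase.

The algorithm needs to know neither $T$ nor $r$.

## 4. Loss and Running Time

We first show that the extra loss of RN in a phase of $m$ trials is at most

$$2\lambda B(m)-\frac{S+\|\mathbf z\|^2}{300}.$$

The test in step 4 then ensures that only the last phase can contribute a positive amount. The same test keeps $S$ and $\|\mathbf z\|^2$ of order $N\ln T$. Thus few records are ever re-anchored in a phase, and few have a large drift at any one time. We use these facts in Section 4.2 to bound the running time and in Section 4.3 to bound the storage.

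### 4.1. Proof of the loss bound

**THEOREM 1** *Let $X_1,\dots,X_T$ be any non-negative matrices with no zero rows, and let $\mathbf u$ be any probability vector. Then RN produces probability vectors $\mathbf w_1,\dots,\mathbf w_T$ with positive components such that*

$$-\sum_{t=1}^T\frac1P\sum_{p=1}^P\ln(\mathbf w_t\cdot\mathbf x_{t,p})\le-\sum_{t=1}^T\frac1P\sum_{p=1}^P\ln(\mathbf u\cdot\mathbf x_{t,p})+2\lambda N\left(1+\ln\Big(1+\frac T{\lambda N}\Big)\right). \tag{6}$$

**Proof:** We consider one phase and number its trials from one. Let $n$ denote the current number of records. For each record put

$$y_j=\frac{z_j+f_j}\eta,\qquad v_j=\frac{1-y_j}{\sigma_j},\qquad q_j=-\ln\sigma_j-z_j+\frac{z_j^2+2f_jz_j}{2\eta}-\frac{2f_j^2}{\eta^2}.$$

Our potential is $Q=\sum_jq_j$. With the records held fixed, $Q$ is a quadratic function of $\mathbf w$ with gradient $-\sum_jv_j\mathbf b_j$ and Hessian $M/\eta$.

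Let $\psi(y)=-y-\ln(1-y)$, which satisfies $0\le\psi(y)\le y^2$ for $|y|\le1/2$. Substituting $v_j\mathbf b_j\cdot\mathbf w=(1-y_j)(1+z_j)$ shows that, whenever $y_j<1$,

$$q_j=\big(1+\ln v_j-v_j\mathbf b_j\cdot\mathbf w\big)+\psi(y_j)-\frac{z_j^2}{2\eta}-\frac{2f_j^2}{\eta^2}. \tag{7}$$

By construction $\mathbf 1\cdot\mathbf w=1$ at all times. We will show that the following two conditions hold before and after every trial:

(A) $\sum_jv_j\mathbf b_j=\nu\mathbf 1$ for some real $\nu$.

(B) $\|\mathbf h\|\le1/20$, and $|f_j|\le21/20$ for all $j$.

At the start of the phase all drifts and tallies are zero. Both conditions then hold, with $M=\lambda N^2I$ and $Q=\lambda N\ln N$.

**Lemma 1** *If (B) holds, then $\mathbf w$ has positive components, $M$ is positive definite, and every record satisfies*

$$|z_j|\le\tfrac13,\qquad|y_j|\le\tfrac1{20},\qquad\mathbf a_j^\top M^{-1}\mathbf a_j\le4/\lambda.$$

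*If (A) also holds, then $\sum_ja_{j,i}\le2n$ for every coordinate $i$.*

**Proof:** We have $|z_j|\le\frac14+\frac1{20}+\frac{21}{1600}<\frac13$, and the bound on $y_j$ follows. An initial record for coordinate $i$ has $w_i/\sigma_j=1+z_j\ge2/3$. Hence $w_i>0$, and $M\succeq\frac{4\lambda}9\,\mathrm{diag}(w_i^{-2})$. Since $\mathbf a_j\ge0$,

$$\mathbf a_j^\top M^{-1}\mathbf a_j\le\frac9{4\lambda}\sum_ia_{j,i}^2w_i^2\le\frac9{4\lambda}(\mathbf a_j\cdot\mathbf w)^2\le\frac4\lambda.$$

Condition (A) reads $\sum_j(1-y_j)\mathbf a_j=\nu\mathbf 1$. Its inner product with $\mathbf w$ gives $\nu=\sum_j(1-y_j)(1+z_j)\le1.4n$. Its $i$th component then gives $\sum_ja_{j,i}\le\frac{20}{19}\nu\le2n$. ∎

We next examine steps 1 and 2. Let $\mathbf h_t$ be the excess vector used in step 2 of trial $t$. Let $\tau_t=\mathbf g_t^\top M^{-1}\mathbf g_t$, where $M$ is the matrix just after step 1.

**Lemma 2** *Suppose that trial $t$ starts with (A), (B) and $|f_j|<1$ for all $j$. Then after step 2 conditions (A) and (B) hold, and the new excess vector $\mathbf h^+$ satisfies*

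$$\|\mathbf h^+\|\le\Big(1-\frac1{2\eta}\Big)\|\mathbf h_t\|+\eta\sqrt{\tau_t}. \tag{8}$$

*The change in $Q$ over steps 1 and 2 is at least $\|\mathbf h_t\|_1/250-\eta\tau_t$. Moreover, every record that now has $|f_j|\ge1$ satisfies $z_j\,\mathrm{sign}(f_j)\ge1/6$.*

**Proof:** Write $\mathbf h=\mathbf h_t$. By (2), the new record has zero drift, zero excess and $q_j=0$. So step 1 preserves (B) and the value of $Q$. Lemma 1 gives $\eta\sqrt{\tau_t}\le80/2^{17}\le1/1600$.

A change $\Delta$ in $\mathbf w$ changes the drifts by $\boldsymbol\zeta=(\mathbf a_j\cdot\Delta)_j$, and $\|\boldsymbol\zeta\|^2=\Delta^\top M\Delta$. As $\Delta$ ranges over the vectors with $\mathbf 1\cdot\Delta=0$, the vector $\boldsymbol\zeta$ ranges over a subspace of $\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto this subspace, and let $\boldsymbol\delta\in\mathbb R^n$ be the unit vector of the new record. In these terms (3) becomes

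$$F=(\eta\boldsymbol\delta-\mathbf h)\cdot\boldsymbol\zeta-\tfrac12\|\boldsymbol\zeta\|^2.$$

The update therefore changes the drifts by $\boldsymbol\zeta_t=\Pi(\eta\boldsymbol\delta-\mathbf h)$, and the maximum of $F$ is $\frac12\|\boldsymbol\zeta_t\|^2$. By the Cauchy–Schwarz inequality, $|\boldsymbol\delta\cdot\boldsymbol\zeta|=|\mathbf g_t\cdot\Delta|\le\sqrt{\tau_t}\,\|\boldsymbol\zeta\|$ on the subspace. Thus $\|\Pi\boldsymbol\delta\|\le\sqrt{\tau_t}$, and

$$\|\boldsymbol\zeta_t\|\le\eta\sqrt{\tau_t}+\|\mathbf h\|. \tag{9}$$

The norm of the excess vector is the distance from $\boldsymbol\rho$ to the cube $[-\frac14,\frac14]^n$. Before step 2 the point $\boldsymbol\rho-\mathbf h$ lies in this cube, and the step replaces $\boldsymbol\rho$ by $\boldsymbol\rho+\boldsymbol\zeta_t-\mathbf h/(2\eta)$. Hence

$$\|\mathbf h^+\|\le\Big\|\Big(\big(1-\tfrac1{2\eta}\big)I-\Pi\Big)\mathbf h+\eta\,\Pi\boldsymbol\delta\Big\|.$$

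Every eigenvalue of the symmetric matrix applied to $\mathbf h$ is $1-\frac1{2\eta}$ or $-\frac1{2\eta}$, which proves (8). The right side of (8) is at most $\frac{79}{80}\cdot\frac1{20}+\frac1{1600}=\frac1{20}$. Each tally changes by at most $1/20$. So (B) holds after step 2.

To follow $Q$, we first change the tallies and then move $\mathbf w$. We have $h_j\rho_j=h_j^2+|h_j|/4$ and $z_j=\rho_j+f_j/(2\eta)$. Adding $h_j$ to $f_j$ therefore increases $q_j$ by

$$\frac{h_jz_j}\eta-\frac{4f_jh_j+2h_j^2}{\eta^2}=\frac1\eta\left(h_j^2+\frac{|h_j|}4-\frac{3.5f_jh_j+2h_j^2}\eta\right)\ge\frac{h_j^2}\eta+\frac{|h_j|}{250},$$

where we used $|f_j|<1$ and $|h_j|\le1/20$.

After this change the gradient of $Q$ at $\mathbf w_t$ is $-\nu\mathbf 1-\mathbf c_t/\eta$. On the hyperplane $\mathbf 1\cdot\mathbf w=1$ we thus have $Q(\mathbf w)=Q(\mathbf w_t)-F(\mathbf w)/\eta$. So the vector (4) minimizes $Q$ on the hyperplane, which is condition (A). By (9), the move decreases $Q$ by

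$$\frac{\|\boldsymbol\zeta_t\|^2}{2\eta}\le\eta\tau_t+\frac{\|\mathbf h\|^2}\eta.$$

Adding the two contributions gives the stated change in $Q$.

Finally, if the new tally has $|f_j|\ge1$, then $h_j$ was non-zero and had the sign of the new tally. Before the move, $z_j\,\mathrm{sign}(h_j)\ge\frac14-\frac1{80}$. By (9) the move changes $z_j$ by at most $\frac1{1600}+\frac1{20}$, which leaves more than $1/6$. ∎

**Lemma 3** *Suppose that (B) holds, $|f_j|\ge1$ and $z_j\,\mathrm{sign}(f_j)\ge1/6$. Then re-anchoring record $j$ is well defined. It leaves $v_j$ unchanged, does not increase $|h_j|$, and does not decrease $q_j$.*

**Proof:** We drop the index $j$. Let $\phi(\xi)=(1+\xi)(\eta-\xi)$, so that (5) reads $\phi(z')=\phi(z)-(1+z)f$. On $[-\frac13,\frac13]$ we have $38\le\phi'\le\eta$. Also

$$\tfrac23|f|\le|(1+z)f|\le1.4<38/6\le|\phi(z)-\phi(0)|.$$

Since $f$ and $z$ have the same sign, there is a root $z'$ between $0$ and $z$, and $|z-z'|\ge2|f|/(3\eta)$. It is the smaller root because the concave parabola $\phi$ is increasing there. In particular $z'$ lies between $0$ and $\rho=z-f/(2\eta)$. The new value of $\rho$ is $z'$, so $|h|$ does not increase.

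By (5), the new value of $v$ is

$$\frac{(1-z'/\eta)(1+z')}{\sigma(1+z)}=\frac{1-(z+f)/\eta}\sigma=v.$$

The first term of (7) is therefore unchanged. Before the re-anchoring, $|z|\le|f|/3$, so $\psi(y)\le y^2\le2f^2/\eta^2$ and the remaining terms of (7) total at most $-z^2/(2\eta)$. Afterwards they total at least $-z'^2/(2\eta)$. Since $|z'|\le|z|$, the value of $q$ does not decrease. ∎

Re-anchoring a record affects neither $\mathbf w$ nor the other records. Lemmas 2 and 3 thus show by induction that (A) and (B) hold throughout step 3, and that every trial ends with all $|f_j|<1$. By Lemma 1, every $\mathbf w_t$ is a positive probability vector.

We now consider the state after step 3 of trial $m$, when $n=\lambda N+m$. Summing the changes in $Q$ gives

$$Q\ge\lambda N\ln N+\frac S{250}-\eta\sum_{t=1}^m\tau_t. \tag{10}$$

We bound the last sum by following $\ln\det M$. Step 1 of trial $t$ increases it by $-\ln(1-\tau_t)\ge\tau_t$. Re-anchoring record $j$ produces a matrix $M'\succeq M-\mathbf a_j\mathbf a_j^\top$. By Lemma 1 this decreases $\ln\det M$ by at most $-\ln(1-4/\lambda)\le8/\lambda$. There are at most $S$ re-anchorings, because each requires a tally to travel from zero to absolute value at least one.

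By Lemma 1, the diagonal entries of the final matrix $M$ are at most $4n^2$. Put $\alpha=\lambda N/n$, so that $B(m)=N(1+\ln(1/\alpha))$. Hadamard's inequality and $\ln(4\lambda)<25$ give

$$\sum_{t=1}^m\tau_t\le N\ln\frac{4n^2}{\lambda N^2}+\frac{8S}\lambda=N\ln\frac{4\lambda}{\alpha^2}+\frac{8S}\lambda\le25B(m)+\frac{8S}\lambda. \tag{11}$$

It remains to bound $Q$ from above. Let $\tilde{\mathbf u}$ be any positive probability vector. By (A), $\sum_jv_j\mathbf b_j\cdot\mathbf w=\nu=\sum_jv_j\mathbf b_j\cdot\tilde{\mathbf u}$. Also $1+\ln v-vs\le-\ln s$ for all $v,s>0$, and $\psi(y_j)\le2(z_j^2+f_j^2)/\eta^2$. Summing (7), and using $\frac1{2\eta}-\frac2{\eta^2}\ge\frac1{100}$, we obtain

$$Q+\frac{\|\mathbf z\|^2}{100}\le-\sum_j\ln(\mathbf b_j\cdot\tilde{\mathbf u})=-\lambda\sum_{i=1}^N\ln\tilde u_i-\sum_{t=1}^m\ln(\mathbf g_t\cdot\tilde{\mathbf u}). \tag{12}$$

We may assume that $\mathbf u$ has finite loss, so that $\mathbf g_t\cdot\mathbf u>0$. Take $\tilde{\mathbf u}=(1-\alpha)\mathbf u+(\alpha/N)\mathbf 1$. Then $\tilde u_i\ge\alpha/N$ and $\mathbf g_t\cdot\tilde{\mathbf u}\ge(1-\alpha)\,\mathbf g_t\cdot\mathbf u$, while $-m\ln(1-\alpha)=m\ln(1+\lambda N/m)\le\lambda N$. The right side of (12) is therefore at most

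$$\lambda N\ln N+\lambda B(m)-\sum_{t=1}^m\ln(\mathbf g_t\cdot\mathbf u).$$

Combining this with (10) and (11) yields

$$\begin{aligned}\sum_{t=1}^m\ln(\mathbf g_t\cdot\mathbf u)&\le(\lambda+1000)B(m)-\Big(\frac1{250}-\frac{320}\lambda\Big)S-\frac{\|\mathbf z\|^2}{100}\\&\le2\lambda B(m)-\frac{S+\|\mathbf z\|^2}{300}.\end{aligned}$$

By (2), the left side bounds the extra loss in the phase. The right side is non-positive for every phase ended by step 4, and it is at most $2\lambda B(T)$ for the last phase. Summing over the phases proves (6). ∎

For large $N$ the bound (1) may be smaller than (6). The standard Bayesian averaging argument removes the need to choose between them.

**Corollary 1** *There is a deterministic algorithm whose extra loss is at most $\ln3$ plus the smallest applicable one of the following bounds:*

- *$2\lambda B(T)$, for all data;*
- *$\sqrt{2T\ln N}/(2r)$, if the data obey a lower bound $r$ that is given in advance together with $T$;*
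- *$\ln N$, if $X_1=\dots=X_T$.*

*Its cost exceeds that of RN by $O(PN)$ operations per trial.*

**Proof:** Run RN, $\mathrm{EG}_\eta$ tuned as in [10], and EM side by side from the uniform vector. They satisfy the three respective bounds, by Theorem 1, by [10], and by [7], [12]. Output the average of their vectors, with weights proportional to $e^{-L}$, where $L$ is the loss of each algorithm so far. An algorithm whose loss becomes infinite is dropped.

The function $e^{\mathrm{LogLike}_t(\mathbf w)}$ is a geometric mean of non-negative linear functions, and so it is concave. The loss of the average in trial $t$ is therefore at most the decrease in the logarithm of the sum of the three weights. This sum starts at $3$ and ends no lower than the largest final weight. ∎

### 4.2. Proof of the time bound

A direct implementation of step 2 would examine every record in every trial. However, a record with $|z_j|\le1/5$ and $|f_j|<1$ has no excess, and a record whose *leverage* $\mathbf a_j^\top M^{-1}\mathbf a_j$ is small can drift only slowly. We keep upper estimates of the leverages and use them to schedule the examinations. Such estimates are maintained by other means in [19].

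**THEOREM 2** *There is a deterministic implementation of RN that, for every $T$, performs the first $T$ trials in $O(TN^2\ln(N+T))$ operations.*

**Proof:** Consider a phase with $m$ trials, complete or not, and write $B=B(m)$ and $R=R(m)$. We show that it costs $O(mNB+mN^2\ln N)$ operations.

Every trial begins with $S+\|\mathbf z\|^2<R$. Hence at most $25R$ records have non-zero excess, and the trial increases $S$ by at most $5\sqrt R\,\|\mathbf h_t\|\le R$. Together with (11) this gives

$$S\le2R=O(B),\qquad\sum_t\tau_t=O(B). \tag{13}$$

A second bound on $S$ is useful in short phases. Apply (12) with $\tilde{\mathbf u}=\mathbf 1/N$, for which $\mathbf g_t\cdot\tilde{\mathbf u}\ge1/N$. Comparing with (10), and using $\eta\tau_t\le1$, gives

$$S\le250\,m(1+\ln N). \tag{14}$$

Let $\Lambda$ be the running total of the step lengths $\|\boldsymbol\zeta_t\|$. Since $\mathbf h_1=0$, inequality (8) and Lemma 3 imply $\sum_t\|\mathbf h_t\|\le2\eta^2\sum_t\sqrt{\tau_t}$. By (9) and (13), the final value of $\Lambda$ satisfies

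$$\Lambda\le(\eta+2\eta^2)\sum_t\sqrt{\tau_t}=O(\sqrt{mB}). \tag{15}$$

We maintain $M$, $M^{-1}$ and $\sum_j\mathbf a_j$. By the Sherman–Morrison formula this takes $O(N^2)$ operations for each new or re-anchored record. Once $\mathbf c_t$ is known, another $O(N^2)$ operations give the update (4), its length $\|\boldsymbol\zeta_t\|$, and

$$\|\mathbf z\|^2=\mathbf w^\top M\mathbf w-2\Big(\sum_j\mathbf a_j\Big)\cdot\mathbf w+n.$$

For each of the $m$ non-initial records we also keep an upper estimate $\ell_j\le1$ of its leverage. The record added in trial $t$ starts with $\ell_j=\tau_t$. Adding further records can only lower its leverage. When record $j'$ is re-anchored, the relation $M'\succeq M-\mathbf a_{j'}\mathbf a_{j'}^\top$, the Sherman–Morrison formula and Lemma 1 give

$$\mathbf a_j^\top M'^{-1}\mathbf a_j\le\mathbf a_j^\top M^{-1}\mathbf a_j+2(\mathbf a_j^\top M^{-1}\mathbf a_{j'})^2\qquad(j\ne j').$$

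We add the last term to $\ell_j$, truncating at one, and we set $\ell_{j'}=1$ if $j'$ is non-initial. Since

$$\sum_j(\mathbf a_j^\top M^{-1}\mathbf a_{j'})^2=\mathbf a_{j'}^\top M^{-1}\mathbf a_{j'}\le4/\lambda,$$

the total of the estimates rises by at most two. The estimates never decrease, and by (13) their final values satisfy

$$\sum_j\ell_j\le\sum_t\tau_t+2S=O(B). \tag{16}$$

The *level* of record $j$ is the largest integer $k_j\ge0$ with $4^{k_j}\ell_j\le1$. We keep a list of the records at each level and rebuild the lists after each re-anchoring. There are $O(\ln n)$ levels, because $\tau_t\ge(\mathbf g_t\cdot\mathbf w_t)^2/(\mathbf w_t^\top M\mathbf w_t)\ge1/(2n)$.

To *examine* a record is to compute its drift, its excess and its contribution to $\mathbf c_t$, which takes $O(N)$ operations. In step 2 we examine record $j$ only in the following cases:

(i) it is an initial record or the new record;

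(ii) it was examined in the previous trial and had $|z_j|>1/10$;

(iii) some record was re-anchored in the previous trial;

(iv) the integer $\lfloor10\Lambda/2^{k_j}\rfloor$ changed as $\Lambda$ grew in the previous trial.

Suppose that a record is not examined. At its last examination it had $|z_j|\le1/10$. No re-anchoring has occurred since then, so $\mathbf a_j$ and $k_j$ are unchanged, and $\Lambda$ has grown by less than $2^{k_j}/10$. Each move changed $z_j$ by at most $\sqrt{\ell_j}\,\|\boldsymbol\zeta_t\|\le2^{-k_j}\|\boldsymbol\zeta_t\|$. Thus $|z_j|\le1/5$ and the excess is zero. The implementation therefore computes exactly the vectors of RN.

It remains to add up the costs. Case (i) costs $O(mN^2)$. Case (ii) involves at most $100R$ records per trial and costs $O(mNB)$.

One re-anchoring, together with the new estimates, the new lists and the examinations in case (iii), costs $O(N^2+mN)$. There are at most $S$ re-anchorings. Using (14) for the first term and (13) for the second, their total cost is $O(mN^2\ln N+mNB)$.

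For case (iv), note that $\lfloor10\Lambda/2^k\rfloor$ changes whenever $\lfloor10\Lambda/2^{k+1}\rfloor$ does, and that levels never increase. In terms of final values, record $j$ thus falls under case (iv) at most $10\Lambda/2^{k_j}\le20\Lambda\sqrt{\ell_j}$ times. By (15) and (16), the number of these examinations is at most

$$20\Lambda\sum_j\sqrt{\ell_j}\le20\Lambda\sqrt{m\sum_j\ell_j}=O(mB),$$

and they cost $O(mNB)$. Since $B=O(N\ln(N+T))$, summing over the phases proves the theorem. ∎

### 4.3. Proof of the storage bound

The implementation above stores every gradient of the current phase. We now show that, in a long phase, most records can be recognized on arrival as ones that will never have an excess. The test combines on-line leverage scores [4] with the use of many disjoint certificates, as in the spanner bundles of Koutis [18].

**THEOREM 3** *If $T$ is known in advance, RN can be implemented with the running time of Theorem 2 while storing $O(N^3\ln^2(N+T))$ numbers. With the same storage, it can alternatively be implemented so that every single trial takes $O(N^3\ln^2(N+T))$ operations.*

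**Proof:** Let $R=R(T)$, and let $G$ be the least power of two with $G\ge1600R$. In each phase, the stored non-initial records are divided among $G$ groups, which start empty. Group $k$ has the matrix

$$H_k=\frac1{200}I+\sum_{j\text{ in group }k}\mathbf b_j\mathbf b_j^\top .$$

When $\mathbf g_t$ arrives, we test whether

$$\frac1G\sum_{k=1}^G\mathbf g_t^\top H_k^{-1}\mathbf g_t>1. \tag{17}$$

If so, we store the new record in a group with $\mathbf g_t^\top H_k^{-1}\mathbf g_t>1$. If not, we include it in $M$, $\sum_j\mathbf a_j$ and $n$, but do not store it.

We claim that a record failing (17) in trial $t$ has zero excess in every later trial $t'$ of the phase. By induction on $t'$, its anchor is still one and its tally is still zero. Its drift is then $\mathbf g_t\cdot\Delta$, where $\Delta=\mathbf w_{t'}-\mathbf w_t$.

Consider the groups as they were in trial $t$. At least $G/2$ of them satisfy $\mathbf g_t^\top H_k^{-1}\mathbf g_t\le2$. Fewer than $R$ re-anchorings precede trial $t'$, so at least $G/4$ of these groups contain no record that has been re-anchored by then. For a record in such a group, $\mathbf b_j\cdot\Delta$ is the difference between its drifts at the starts of trials $t'$ and $t$. At both times $\|\mathbf z\|^2<R$, so the squares of these differences total at most $4R$. One of the groups therefore has

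$$\Delta^\top H_k\Delta\le\frac{\|\Delta\|^2}{200}+\frac{16R}G\le\frac1{50}.$$

By the Cauchy–Schwarz inequality, $(\mathbf g_t\cdot\Delta)^2\le2/50$. The drift is thus at most $1/5$ in absolute value, which proves the claim. Omitting these records does not change the output of RN.

Each insertion into a group at least doubles $\det H_k$. By Lemma 1, applied just after step 2 of trial $t$, the components of $\mathbf g_t$ are at most $2(\lambda N+T)$. By Hadamard's inequality a group therefore receives at most $N\log_2(1+800T(\lambda N+T)^2)$ records. Altogether $O(N^2\ln^2(N+T))$ records are stored, each of size $O(N)$.

To perform the test quickly, place the groups at the leaves of a complete binary tree. Each node holds the sum of the matrices $H_k^{-1}$ below it. Until it is first used, a node holds a known multiple of the identity and need not be initialized. The root decides (17). If (17) holds, we find a suitable group by repeatedly descending to the child with the larger quadratic form at $\mathbf g_t$. The insertion changes each node on this path by the same rank-one matrix.

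The tree adds $O(N^2\ln G)$ operations per trial and $O(GN^2)$ stored numbers, which proves the first statement. For the second, omit the estimates $\ell_j$ and examine every stored record in every trial. By (13) a trial contains at most $2R$ re-anchorings, and each now costs $O(N^2)$. ∎

## 5. Applications and future research

We have shown that a loss bound of the same order as Cover's can be attained by a deterministic update built from rank-one matrix operations. With $P=1$ and rows of price relatives, RN is a portfolio algorithm. Its wealth is within a factor $(2+T/N)^{O(N)}$ of that of the best constant rebalanced portfolio, even when stocks can lose all their value in one period.

The proofs use the data only through (2), so they apply to other losses as well. Suppose that the loss $L_t$ is differentiable at positive probability vectors and that $e^{-\beta L_t}$ is concave on the simplex, for a known $\beta>0$. Put

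$$\mathbf g_t=\mathbf 1-\beta\big(\nabla L_t(\mathbf w_t)-(\nabla L_t(\mathbf w_t)\cdot\mathbf w_t)\mathbf 1\big).$$

Then $\mathbf g_t\cdot\mathbf w_t=1$. Concavity gives $e^{\beta(L_t(\mathbf w_t)-L_t(\mathbf u))}\le\mathbf g_t\cdot\mathbf u$ for every probability vector $\mathbf u$, and hence also $\mathbf g_t\ge0$. So RN has extra loss at most $2\lambda B(T)/\beta$, with the same running time and with no bound on the gradients.

The most immediate open question concerns the constants. It would be useful to know whether re-anchoring works with small values of $\eta$ and $\lambda$, and we have not tested this experimentally. We also do not know whether the time bound of Theorem 2 can be met in every single trial, or whether $O(N^2)$ storage suffices. Finally, it remains open whether a logarithmic loss bound is compatible with the $O(N)$ overhead per trial of $\mathrm{EG}_\eta$.
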